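\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Remp}{R_{emp}}

\title[Tight Iteration Bounds for Multi-Template Learning]
{Tight Iteration Bounds for Multi-Template Learning with
$p$-Block-Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiple template learning trains a structured predictor by a 1-slack cutting
plane algorithm. Mao and Tsang extended this algorithm to the squared $p$-block
norm with $p>1$, but gave no iteration bound for the extension. We determine its
worst case over general feature maps and costs. Let $m\ge2$ be the number of
templates, and let $T=R^2C/\epsilon$ exceed an absolute constant, where $R$ is
the Euclidean feature radius, $C$ the trade-off parameter and $\epsilon$ the
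precision. For $2\le p<\infty$ the worst-case number of iterations is
$(\Theta(m^{1-2/p}T))^{p-1}$, with absolute constants. For $p=\infty$ there is no
bound in terms of $m$ and $T$. For $1<p\le2$ the worst case is $\Theta(T/(p-1))$,
provided that $m$ and $T^2$ exceed constant multiples of $1/(p-1)$. For fixed
finite $p>2$, the order $T^{p-1}$ persists up to polylogarithmic factors in binary
classification with two templates and polylogarithmically many examples. This
slowdown is caused by the algorithm. Adding one constant to the quadratic forms
of its subproblem lowers the exponent from $p-1$ to $2-2/p$, which is optimal
among deterministic methods with the same inference oracle.
\end{abstract}

\maketitle

Cutting plane algorithms are a standard way to train Structural Support Vector
Machines (Structural SVMs). Each iteration runs loss-augmented inference on the
whole training set, so the number of iterations largely determines the training
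cost. With the Euclidean regularizer, $O(R^2C/\epsilon)$ iterations suffice,
however large the output space is \cite{JFY,Teo}.

In language processing, features come in groups generated by templates. Mao and
Tsang \cite{MT} learn the importance of these groups by combining the cutting
plane algorithm with a block norm from Multiple Kernel Learning (MKL). For the
$1$-block norm they state a bound of $16R^2C/\epsilon$ iterations plus a
logarithmic term. They then carry the algorithm over to the $p$-block norms of
\cite{KRB}, changing only the subproblem, and run it with $p=4/3$, $2$, $4$ and
$100$. They do not analyze this extension. We ask what the best possible
guarantee for it is.

Upper bounds come from known techniques. For $1<p\le2$ the regularizer is strongly
convex, and the analysis of bundle methods applies \cite{Teo}. For $p>2$ it is
only uniformly convex. In the dual, the algorithm is the fully corrective
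Frank--Wolfe method \cite{Bach}, applied to an objective whose gradient is
H\"older continuous with exponent $1/(p-1)$. Conditional gradient methods need
$O(\epsilon^{1-p})$ steps on such objectives \cite{Nes18}. Conditional gradient
sliding needs fewer \cite{OS}, and one might hope that exact reoptimization over
all cuts does too.

Existing lower bounds do not decide this. The closest are those of Saha, Zhang
and Vishwanathan \cite{SZV,ZSV}, who prove $\Omega(1/\epsilon)$ for the Euclidean
regularizer. Resisting oracles \cite{NY} give the exponent $2-2/p$ for uniformly
convex problems in Euclidean space \cite{JN,Doikov}. They give larger exponents
in $\ell_p$ geometry \cite{GN,Doikov}, but there the number of blocks grows with
the number of iterations. The classical bad example for Kelley's method
\cite[Section 3.3]{Nes04} has no regularizer and exploits nonunique subproblem
solutions. Recent Frank--Wolfe lower bounds such as \cite{HRP} concern the
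curvature of the feasible set.

This paper contributes the following, where $T=R^2C/\epsilon$.
\begin{itemize}
\item For $2\le p\le\infty$ and $m\ge2$ templates, we find the worst-case gap
after $N$ iterations up to an absolute constant. For $p=4$ the algorithm needs
$\Theta(m^{3/2}T^3)$ iterations, and for $p=100$ the exponent of $T$ is $99$.
Thus a second template changes the exponent from $1$ to $p-1$.
\item For $1<p\le2$, the same construction shows that the factor $1/(p-1)$ in
the strong convexity bound is necessary when there are enough templates and
iterations. So the constant $16$ does not extend to $p$ close to $1$ either.
\item For $2<p<\infty$, a second construction attains the exponent $p-1$, up to
polylogarithmic factors, with the binary hinge loss and a training set of
polylogarithmic size.
\item For $p\ge2$, we find the best rate of any deterministic method that uses
the inference oracle, and attain it by a small change to the subproblem. In
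particular, no oracle lower bound could have produced the exponent $p-1$ for
fixed $m$ and $p>2$.
\end{itemize}
The new ingredients are the two constructions, and neither relies on
tie-breaking. The upper bounds and the oracle lower bound adapt standard
arguments, and we prove them to obtain the dependence on $m$ and $p$.

Section~\ref{sec:mtl} gives the model and the tight bounds.
Section~\ref{sec:binary} treats binary classification, Section~\ref{sec:smooth}
presents the optimal variant, and Section~\ref{sec:conclusion} concludes. The
longer proofs are in the appendices.

\section{Multiple Template Learning with $p$-Block Norms}\label{sec:mtl}

\subsection{Model Formulation}

A weight vector $w=[w_1;\ldots;w_m]$ has one block for each template. We write
$\|\cdot\|$ for the Euclidean norm and, for $1<p\le\infty$,
\[
\|w\|_{2,p}=\Big(\sum_j\|w_j\|^p\Big)^{1/p},\quad
\Omega(w)=\tfrac12\|w\|_{2,p}^2,\quad q=\frac p{p-1},\quad M=m^{1-2/p},
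\]
with the usual limits at $p=\infty$. The conjugate of $\Omega$ is
$\Omega^*(v)=\frac12\|v\|_{2,q}^2$, and
\begin{equation}\label{eq:grad}
\nabla\Omega^*(v)_j=\|v\|_{2,q}^{2-q}\,\|v_j\|^{q-2}\,v_j .
\end{equation}
Zero blocks are mapped to zero if $q>1$. If $q=1$, we use \eqref{eq:grad} only
when all blocks are nonzero.

Given training pairs $(\mathcal X_i,\mathcal Y_i)_{i\le n}$, every tuple of
outputs $(\mathcal Y'_i)_{i\le n}$ defines a \emph{cut}
\[
\ell(w)=\Delta_\ell-\ip{h_\ell}w,\qquad
\Delta_\ell=\frac1n\sum_i\Delta(\mathcal Y_i,\mathcal Y'_i),\qquad
h_\ell=\frac1n\sum_i\delta\Phi^i(\mathcal Y'_i),
\]
where $\delta\Phi^i(\mathcal Y')=\Phi(\mathcal X_i,\mathcal Y_i)
-\Phi(\mathcal X_i,\mathcal Y')$. Let
$R=\max_{i,\mathcal Y'}\|\delta\Phi^i(\mathcal Y')\|$. The true outputs give the
zero cut. The empirical risk $\Remp$ is the maximum of all cuts, and training
minimizes $J=\Omega+C\Remp$. We call the minimum $J^*$. Any finite family of cuts
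with $\Delta_\ell>0$, together with the zero cut, is realized by one example
with one label for each cut.

The algorithm of \cite{MT}, which we call MTL, starts at $w^0=0$. In iteration
$s\ge1$ the inference oracle returns a cut $\ell_s$ with
$\ell_s(w^{s-1})=\Remp(w^{s-1})$. This cut joins the working set, and MTL computes
\[
R_s=\max\{0,\ell_1,\ldots,\ell_s\},\qquad
w^s\in\arg\min J_s,\qquad J_s=\Omega+CR_s .
\]
It stops when the \emph{gap} $g_s=\Remp(w^s)-R_s(w^s)$ is below $\epsilon$.
With $L_s=J_s(w^s)$ we have
\begin{equation}\label{eq:sandwich}
L_s\le L_{s+1}\le J^*\le J(w^s)=L_s+Cg_s .
\end{equation}
For the analysis we let runs continue indefinitely and define
\[
E_{p,m}(N)=\sup\ \min_{1\le s\le N}\frac{g_s}{R^2C}.
\]
The supremum is over all $C>0$, all training sets with at most $m$ templates, and
all runs. The ratio is unchanged by the rescaling $w=CRw'$, $h=Rh'$,
$\Delta=CR^2\Delta'$, which makes $C=R=1$.

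\subsection{Convergence Analysis}

\begin{theorem}\label{thm:main}
Let $N\ge1$.
\begin{enumerate}
\item[(a)] If $2\le p\le\infty$ and $m\ge2$, then
\[
10^{-6}\,\frac{m^{1-2/p}}{N^{1/(p-1)}}\ \le\ E_{p,m}(N)\ \le\
147\,\frac{m^{1-2/p}}{N^{1/(p-1)}} .
\]
The lower bound also holds with $(J(w^s)-J^*)/C$ in place of $g_s$.
\item[(b)] If $1<p\le2$, then $E_{p,m}(N)\le147/((p-1)N)$. If also
$m\ge18/(p-1)$ and $N\ge(p-1)^{-3/2}$, then $E_{p,m}(N)\ge10^{-11}/((p-1)N)$.
\end{enumerate}
Each lower bound holds for every run on a training set with one example,
$O(N)$ labels and label-dependent costs.
\end{theorem}

Appendix~\ref{app:lower} proves the lower bounds, and Appendix~\ref{app:upper}
the upper bounds. The constants are not optimized. For $2\le p<\infty$, part (a)
places the worst-case number of iterations between $(10^{-6}MT)^{p-1}$ and
$(147MT)^{p-1}+1$. For $p=\infty$ and $MT\ge10^6$, it gives arbitrarily long runs.
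In all these instances the costs are at most $R^2C$ times a constant depending
on $m$, so a logarithmic term in $\Delta/(R^2C)$ does not account for the growth.

In the two-template instance of part (a), the dual error $J^*-L_N$ is also of
order $N^{-1/(p-1)}$ for $N\ge4$. Hence full correction does not improve the
H\"older rate of conditional gradient methods \cite{Nes18}, even in Euclidean
space.

\subsection{A Relay of Cutting Planes}

Both lower bounds use one mechanism. Suppose that the model $R_s$ is locally an
affine function $f_t$, which we call a floor, and that a slight slope of this
floor pushes $w$ a distance $r$ into a new plane. MTL then finds three steep cuts
in that plane, each violated by order $r$. The first and third have opposite
steep parts. The second moves the iterate away from the first, so that the third
becomes violated. The average of the first and third is a slightly higher floor
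$f_{t+1}$, which pushes $w$ into the next plane. The flatter the regularizer, the
less the floor has to rise.

To be precise, let $C=1$, $r>0$ and $0<\lambda\le1/100$. For $0\le t\le N$ fix an
affine function $f_t(w)=\Delta_t-\ip{v_t}w$ and vectors $e_t,e'_t$, and put
$y_t(w)=(\ip{e_t}w,\ip{e'_t}w)$. Let $a=(3,3)$ and $b=(2,1)$. The instance
consists of $f_0$, the cuts
\[
\ell_{t,\sigma}=f_{t+1}+\ip\sigma{y_t}\qquad(0\le t<N,\ \sigma\in\{a,b,-a\}),
\]
and some \emph{auxiliary} cuts, among them the zero cut. The \emph{test points}
of round $t<N$ are
\[
w(t,\sigma,\tau)=\nabla\Omega^*\big((1-\lambda\tau)v_t
+\lambda\tau(v_{t+1}-\sigma_1e_t-\sigma_2e'_t)\big)
\]
for $\sigma\in\{a,b\}$ and $0\le\tau\le1/\sigma_1$. To a test point we attach the
numbers $\theta_1=1-\lambda\tau-\tau\sigma_1$ and $\theta_2=-\tau\sigma_2$, which
lie in $[-1,1]$.

\begin{proposition}\label{prop:relay}
Suppose that these gradients exist and that, at every test point of every round $t$,
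\begin{enumerate}
\item[(H1)] $y_t=r(\kappa_1\theta_1,\kappa_2\theta_2)$ for some
$\kappa_1,\kappa_2\ge1$;
\item[(H2)] $y_i=0$ for $i<t$, and $\|y_i\|\le r/100$ for $i>t$;
\item[(H3)] $f_0\le f_1\le\cdots\le f_N\le f_0+r/100$, and no auxiliary cut
exceeds $f_0$.
\end{enumerate}
If the working set in some iteration consists of $f_0$ and possibly auxiliary
cuts, then this iteration and the next $3N-1$ all have gap at least $r/6$.
\end{proposition}

\begin{proof}
We use the following criterion. Let $w=\nabla\Omega^*(\sum\alpha_\ell h_\ell)$,
where the $\alpha_\ell$ are convex weights on working cuts that attain $R_s(w)$.
Then $w$ is the unique minimizer of $J_s$. Indeed,
$J_s\ge\Omega+\sum\alpha_\ell\ell$ with equality at $w$, and $w$ uniquely minimizes
the right side.

Assume that exactly the cuts of the rounds before $t$ have been added. By (H2) and
(H3), the model equals $f_t$ at all test points of round $t$. Moreover $f_t$ is
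either the cut $f_0$ or the average of the cuts $\ell_{t-1,\pm a}$, both of which
equal $f_t$ at these points. Cuts of later rounds exceed $f_t$ there by at most
$(1+3\sqrt2)r/100<0.06r$. Write $y_t=(y,y')$ and $\eta=f_{t+1}-f_t\in[0,r/100]$.

By the criterion, the first iterate of the round is the test point with $\tau=0$.
There $y\ge r$ and $y'=0$, so the three cuts of round $t$ exceed $f_t$ by
$\eta+3y$, $\eta+2y$ and $\eta-3y$. The oracle must return $\ell_{t,a}$.

For $\sigma\in\{a,b\}$, the value of
$\ell_{t,\sigma}-f_t=\eta+\sigma_1y+\sigma_2y'$ at $w(t,\sigma,\tau)$ is
continuous in $\tau$. It is positive at $\tau=0$. It is negative at
$\tau=1/\sigma_1$, where $y<0$ and $y'\le-r/2$. Let $w_\sigma$ be a test point at
which it vanishes. We claim that $y\ge0.18r$ at $w_\sigma$. If
$\tau\sigma_1\le3/4$, this follows from $\theta_1\ge0.24$. Otherwise
$-y'\ge3r\sigma_2/(4\sigma_1)$, and so
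$y=(-\sigma_2y'-\eta)/\sigma_1\ge3r/16-r/200$.

Once $\ell_{t,a}$ is added, the criterion shows that the iterate is $w_a$. There
\[
\ell_{t,b}-f_t=y+2\eta/3\ge0.18r,\qquad \ell_{t,-a}-f_t=2\eta\le0.02r,
\]
so the oracle must return $\ell_{t,b}$. At $w_b$ we have
\[
\ell_{t,a}-f_t=-3y-2\eta<0,\qquad \ell_{t,-a}-f_t=3y+4\eta\ge0.54r .
\]
By the first relation and the criterion, $w_b$ is the next iterate. By the second,
the oracle must return $\ell_{t,-a}$. All three gaps are at least $r/6$, and the
assumption now holds for round $t+1$.
\end{proof}

\section{Extension to Binary Classification}\label{sec:binary}

The relay uses about as many labels and features as iterations. The next theorem
shows that the exponent $p-1$ needs neither large instances nor unusual costs.
Binary classification is the case $\mathcal Y\in\{\pm1\}$,
$\Phi(\mathcal X,\mathcal Y)=\mathcal Y\mathcal X/2$ with the zero-one cost, in
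which $\Remp$ is the average hinge loss.

\begin{theorem}\label{thm:binary}
There is an absolute constant $\gamma>0$ with the following property. For every
$2<p<\infty$ and integer $d\ge2$, there are a value of $C$ and a binary training
set with two templates, $d+2$ features and at most $18d^3$ examples, on which every
run of MTL satisfies
\[
\frac2C\big(J(w^s)-J^*\big)\ \ge\ g_s\ \ge\
\gamma\,R^2C\,d^{-23}\,2^{-d/(p-1)}\qquad(1\le s\le2^d).
\]
\end{theorem}

Take $\epsilon$ equal to the right side and keep $p$ fixed. Then $d=O(\log T)$, and
MTL needs $T^{p-1}/\operatorname{polylog}T$ iterations on $O(\log^3T)$ examples.

The proof is in Appendix~\ref{app:binary}. The first $d+3$ cuts confine the iterate
to an orthant, after which it runs through a binary counter. The counter is
modeled on the cover inequalities that describe lexicographic intervals of
$0/1$ vectors, or equivalently superincreasing knapsacks \cite{LS}. Our task is
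to make the hinge loss generate such inequalities in the right order. The term
$\|w_2\|^p$ is too flat near zero to disturb the count.

\section{Extension to Smoothed Template Weights}\label{sec:smooth}

For $p>2$, the template weight $\|v\|_{2,q}^{2-q}\|v_j\|^{q-2}$ in \eqref{eq:grad}
is unbounded as $v_j\to0$. Smoothing, in the spirit of \cite{Nes05}, removes this
singularity. Fix a horizon $N$. For multipliers $\alpha_1,\ldots,\alpha_s\ge0$
with $\sum_i\alpha_i\le C$, put
\[
v=\sum_i\alpha_ih_{\ell_i},\qquad x_j=\|v_j\|^2+\frac{C^2R^2}{mN},\qquad
\Psi(v)=\frac12\Big(\sum_jx_j^{q/2}\Big)^{2/q}.
\]
In iteration $s$, \emph{smoothed MTL} maximizes the concave function
$\sum_i\alpha_i\Delta_{\ell_i}-\Psi(v)$ and sets
\[
w^s_j=\mu_jv_j,\qquad \mu_j=\Big(\sum_ix_i^{q/2}\Big)^{2/q-1}x_j^{q/2-1}.
\]
It outputs the iterate among $w^1,\ldots,w^N$ with the smallest gap. The only change
to the subproblem of \cite{MT} is the constant added to each $\|v_j\|^2$, which is
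written $\alpha^TQ^j\alpha$ there.

\begin{theorem}\label{thm:smooth}
Let $2\le p\le\infty$, $m\ge2$ and $N\ge1$.
\begin{enumerate}
\item[(a)] Smoothed MTL makes $N+1$ oracle calls, and its output satisfies
$J(w)-J^*\le210\,C^2R^2MN^{-q/2}$.
\item[(b)] Consider any deterministic method that accesses the data only through
$N$ oracle calls. For some instance with at most $m$ templates and some valid oracle
answers, its output satisfies $J(w)-J^*\ge\frac1{12}C^2R^2M(N+1)^{-q/2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. For large $T$, the optimal number of
calls to reach $J(w)-J^*\le C\epsilon$ is therefore $\Theta((MT)^{2-2/p})$. For
fixed finite $p$, the worst case of MTL has the order of this number raised to
the power $p/2$.

\section{Conclusion}\label{sec:conclusion}

With two or more templates, the worst-case number of iterations of MTL grows as
$T^{\max\{1,p-1\}}$ for every fixed $1<p<\infty$. Above $p=2$ no better analysis can
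lower this exponent, even for binary classification, whereas smoothing the
template weights lowers it to the optimal value $2-2/p$. Our theorems do not cover
$p=1$. They also leave open the exact dependence on $p$ near $1$ when there are far
fewer than $1/(p-1)$ templates.

\appendix

\section{Proof of the Lower Bounds in Theorem \ref{thm:main}}\label{app:lower}

\subsection{Two Templates and $2\le p\le\infty$}

Let $w=(z,u)\in\mathbb R\times\mathbb R^{2N+2}$, with one template for $z$ and one
for $u$. Let $e_0,e'_0,\ldots,e_N,e'_N$ be an orthonormal basis of the second block.
Put
\[
\lambda=\frac1{1000N},\qquad r=\frac{\lambda^{q-1}}2,\qquad\beta=5\lambda r,\qquad
v_t=(1-t\beta,\ \lambda e_t).
\]
The costs are $\Delta_0=2+\lambda r/2$ and $\Delta_t=2$ for $t\ge1$. The only
auxiliary cut is zero. We have $R^2\le20$, and the oracle must return $f_0$ at
$w^0=0$.

A test point of round $t$ is $\nabla\Omega^*(v)$ with
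\[
v=(\zeta,\lambda\nu),\qquad 0.99\le\zeta\le1,\qquad
\nu=\theta_1e_t+\theta_2e'_t+\lambda\tau e_{t+1}.
\]
Here $\nu\ne0$ and $\|\nu\|\ge|\theta_2|\ge\tau$. Checking the endpoints of the
range of $\tau$ gives $\|\nu\|\le1.01$ by convexity. Hence
$0.99\le\|v\|_{2,q}\le1.01$. By \eqref{eq:grad},
\[
z=\|v\|_{2,q}^{2-q}\zeta^{q-1}\in[0.99,1.01],\qquad
u=2r\Big(\frac{\|v\|_{2,q}}{\|\nu\|}\Big)^{2-q}\nu,\qquad\|u\|\le2.02r .
\]
This gives (H1). It also gives (H2), since
$\|y_{t+1}\|=\lambda\tau\|u\|/\|\nu\|\le2.02\lambda r$. Next,
\[
f_{i+1}-f_i=\Delta_{i+1}-\Delta_i+\beta z-\lambda\ip{e_{i+1}-e_i}u
\in[\lambda r,8\lambda r]
\]
and $f_0>0$, which gives (H3). By Proposition~\ref{prop:relay}, $g_s\ge r/6$ for
$s\le3N$.

Evaluating $J$ at $(1-N\beta,0)$ gives $J^*\le\frac32+N\beta=\frac32+r/200$. Also
$L_1=\Delta_0-\Omega^*(v_0)\ge2-\frac12(1+\lambda^q)^2\ge\frac32-3\lambda r$. Thus
$J^*-L_s\le r/100$, and \eqref{eq:sandwich} yields
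\begin{equation}\label{eq:two}
g_s\ge J(w^s)-J^*\ge\frac r7\ge\frac{R^2}{280000}\,N^{-1/(p-1)}\qquad(s\le3N).
\end{equation}

For the remark on the dual error, let $N\ge4$ and $t=\lceil N/3\rceil\le N/2$. Then
$L_N\le L_{3t+1}=2-\Omega^*(v_t)$. Since $f_N$ is an average of cuts,
$J^*\ge2-\Omega^*(v_N)$. The derivative of $\frac12(\zeta^q+\lambda^q)^{2/q}$ in
$\zeta$ is at least $\zeta$, so $J^*-L_N\ge0.99(N-t)\beta\ge r/500$.

\subsection{More Templates}\label{app:copy}

Let $k=\lfloor m/2\rfloor\ge m/3$. Replace each of the two templates by $k$ copies
whose features are scaled by $k^{-1/2}$, and replace $C$ by $\tilde C=k^{2/p-1}C$.
This preserves $R$. The cuts depend on $\tilde w=(w^{(1)},\ldots,w^{(k)})$ only
through $w=k^{-1/2}\sum_iw^{(i)}$. By convexity and symmetry,
$\Omega(\tilde w)\ge k^{2/p-1}\Omega(w)$, with equality when all copies agree.

Hence every run on the new instance maps to a run on the old one with the same gaps,
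and
\[
(\tilde J(\tilde w)-\tilde J^*)/\tilde C\ge(J(w)-J^*)/C
\quad\text{for all }\tilde w .
\]
Normalizing by $R^2\tilde C$ instead of $R^2C$ gains the factor $k^{1-2/p}\ge M/3$.
With \eqref{eq:two}, this proves the lower bounds in (a). \qed

\subsection{The Case $1<p\le2$}

Put $\delta=p-1$, so that $q-1=1/\delta$, and
\[
\rho=\frac{10^{-6}}{\delta N}\le10^{-6},\qquad\lambda=\frac{\rho\delta}4,\qquad
r=\frac\rho{100},\qquad\beta=25\rho^2\delta .
\]
There are two coordinates $z,z'$, and a group of four coordinates for each
$0\le i\le N$. Within group $i$, let $e_i=(1,-1,0,0)$ and $e'_i=(0,0,1,-1)$. Both
vectors vanish elsewhere. Let $\bar v_t$ have the value
$\rho\max\{0,1-\delta|i-t|\}$ on all coordinates of group $i$, the value $\rho$ on
$z$, and the value $4t\beta\le\rho$ on $z'$. Put
\[
v_t=\bar v_t+\lambda e_t,\qquad\Delta_t=2+t\beta .
\]
The auxiliary cuts are zero and $G=2+(N+1)\beta-z-z'$. Since $N\ge\delta^{-3/2}$,
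we have $\|v_t\|^2\le21\rho^2/\delta<1$, and so $R\le7$.

Give $z$ and $z'$ their own templates. Assign coordinate $j$ of group $i$ to the
template $(i\bmod2\lceil1/\delta\rceil,\,j)$. This uses at most
$8\lceil1/\delta\rceil+2\le18/\delta$ templates.

At $w^0=0$ the oracle must return $G$. The next iterate is
$w^1=\nabla\Omega^*(h_G)$, because $G$ is positive there. It has
$z=z'=2^{2/q-1}\in(\frac12,1]$ and no other nonzero coordinate. At $w^1$ all $y_t$
vanish, $f_t$ strictly decreases in $t$, and $f_0>G+\frac12$. So $g_1>\frac12$, and
the oracle must return $f_0$. It remains to check (H1)--(H3).

Let $w=\nabla\Omega^*(v)$ be a test point of round $t$. The vector $v$ is
nonnegative, and its nonzero groups lie among $2\lceil1/\delta\rceil$ consecutive
ones. So it has at most one nonzero coordinate in each template, and
\eqref{eq:grad} reads, for each coordinate $\iota$,
\[
w_\iota=A\,(v_\iota/\rho)^{1/\delta},\qquad A=\rho\,S^{2/q-1},\qquad
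S=\sum_\iota(v_\iota/\rho)^q .
\]
In a group at distance $k$ from $\{t,t+1\}$ we have
$v_\iota/\rho\le\max\{0,1+\delta/4-\delta k\}$, and hence
$(v_\iota/\rho)^{1/\delta}\le e^{1/4-k}$. Therefore
\[
\sum_\iota(v_\iota/\rho)^{1/\delta}\le2+\frac{8e^{1/4}}{1-e^{-1}}\le19,\qquad
1\le S\le24 .
\]
It follows that $\rho/24\le A\le\rho$, $\|w\|_1\le19\rho$, $z=A$ and
$0\le z'\le\rho$.

The entries of $v/\rho$ in group $t$ are
$1-\lambda\tau\delta\pm\delta\theta_j/4\ge1-\delta/2$ for $j=1,2$. By the mean
value theorem, component $j$ of $y_t$ equals $\frac12A\theta_j\xi_j^{1/\delta-1}$
for some $\xi_j\ge1-\delta/2$. Since $(1-\delta/2)^{1/\delta}\ge\frac12$ and
$A/4\ge r$, (H1) holds. The same argument in group $t+1$ gives
$\|y_{t+1}\|\le\frac12A\lambda\tau e^{1/4}\le r/100$. In every other group the four
entries agree, so $y_i=0$. This proves (H2).

On the groups, the entries of $v_{i+1}-v_i$ are at most $\frac54\rho\delta$ in
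absolute value. So $f_{i+1}-f_i$ differs from $\beta(1-4z')$ by at most
$24\rho^2\delta$, and lies in $[0,50\rho^2\delta]$. We have
$50N\rho^2\delta\le r/100$. Finally, $\ip{v_0}w\le24\rho^2$ gives $f_0>0$ and
$G-f_0\le(N+1)\beta-\rho/24+24\rho^2<0$. This proves (H3).

By Proposition~\ref{prop:relay}, $g_s/R^2\ge\rho/(600\cdot49)\ge10^{-11}/(\delta N)$
for $s\le N$. \qed

\section{Proof of the Upper Bounds in Theorem \ref{thm:main}}\label{app:upper}

The argument follows the pattern of \cite{Teo}.

\begin{lemma}\label{lem:rec}
Let $2\le P<\infty$, $U>0$ and $L_1\le L_2\le\cdots\le L^*$. Suppose that for all $s$,
\[
L^*-L_s\le g_s\le2U,\qquad g_s/U\le7\big((L_{s+1}-L_s)/U\big)^{1/P}.
\]
Then $\min_{s\le N}g_s\le147\,UN^{-1/(P-1)}$.
\end{lemma}

\begin{proof}
The case $N=1$ is immediate. Otherwise let $k=\lfloor N/2\rfloor\ge N/3$ and
$\varepsilon_s=(L^*-L_s)/U$. Then
$\varepsilon_{s+1}\le\varepsilon_s-(\varepsilon_s/7)^P$. While these numbers are
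positive, convexity of $x^{1-P}$ gives
$\varepsilon_{s+1}^{1-P}\ge\varepsilon_s^{1-P}+7^{-P}$. Hence
$\varepsilon_{k+1}\le(7^P/k)^{1/(P-1)}$. Some $s\in[k+1,2k]$ has
$\varepsilon_s-\varepsilon_{s+1}\le\varepsilon_{k+1}/k$, and for this $s$ we get
$g_s/U\le7(7/k)^{1/(P-1)}$.
\end{proof}

Rescale so that $C=R=1$. Put $I_s=L_{s+1}-L_s\le g_s$ and
$B=\max_\ell\|h_\ell\|_{2,q}$. By optimality, $\partial\Omega(w^s)$ contains a convex
combination of the $h_\ell$, so $\|w^s\|_{2,p}\le B$. The first cut is exact at $0$,
so $g_s\le2B^2$. The function $R_{s+1}-R_s$ equals $g_s$ at $w^s$, and equals
$L_{s+1}-J_s(w^{s+1})\le I_s$ at $w^{s+1}$. Its Lipschitz continuity gives
\begin{equation}\label{eq:lip}
g_s\le I_s+2\min\big\{B\|w^{s+1}-w^s\|_{2,p},\ \|w^{s+1}-w^s\|\big\}.
\end{equation}

\emph{Case $p\ge2$.} Here $B^2\le M$, which already settles $p=\infty$. For finite
$p$, let $\bar w$ be the midpoint of $w^s$ and $w^{s+1}$, let
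$D=\frac12\|w^{s+1}-w^s\|_{2,p}$, and let $A=\Omega(w^s)+\Omega(w^{s+1})\le M$.
Apply $x^p+y^p\le(x^2+y^2)^{p/2}$ and the parallelogram law in each block, and then
the triangle inequality in $\ell_{p/2}$. This gives the Clarkson-type inequality
$\|\bar w\|_{2,p}^p+D^p\le A^{p/2}$. By concavity of $x^{2/p}$,
\[
2\Omega(\bar w)\le A-\tfrac2pM^{1-p/2}D^p .
\]
Since $R_s$ is convex, $J_s(\bar w)\ge L_s$ and $J_s(w^{s+1})\le L_{s+1}$, we obtain
$I_s\ge\frac2pM^{1-p/2}D^p$. Now \eqref{eq:lip}, $I_s\le2M$ and $(p/2)^{1/p}\le5/4$
give
\[
g_s/M\le I_s/M+4(p/2)^{1/p}(I_s/M)^{1/p}\le7(I_s/M)^{1/p}.
\]
Apply Lemma~\ref{lem:rec} with $P=p$, $U=M$ and $L^*=J^*$.

\emph{Case $p\le2$.} Here $B\le1$. As $x^{2/q}$ is concave, the Hessian of $\Omega^*$
at $v\ne0$ is at most the block diagonal matrix with blocks
$(q-1)(\|v_j\|/\|v\|_{2,q})^{q-2}\,\mathrm{Id}$. So $\nabla\Omega^*$ is
$(q-1)$-Lipschitz, and $\Omega$ is $(p-1)$-strongly convex in the Euclidean norm.
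With $U=1/(p-1)\ge1$ we get $\|w^{s+1}-w^s\|^2\le2UI_s$. By \eqref{eq:lip},
$g_s/U\le I_s/U+(8I_s/U)^{1/2}\le7(I_s/U)^{1/2}$. Apply Lemma~\ref{lem:rec} with
$P=2$. \qed

\section{Proof of Theorem \ref{thm:binary}}\label{app:binary}

We describe an example by its margin, the linear function
$w\mapsto\mathcal Y\ip{\mathcal X}w$. Its \emph{residual} is one minus its margin.
A nonempty set $S$ of examples with mean margin $F$ gives the cut
$\frac{|S|}n(1-F)$, which we call the constraint $F\ge1$. If no residual vanishes,
the oracle must return the set of examples with positive residual.

We take $C=2n$ and use the following criterion. \emph{Suppose that $w$ satisfies all
working constraints, that $\|w\|_{2,p}^2\le2$, and that $\nabla\Omega(w)$ is a
nonnegative combination of the mean margins of tight working constraints. Then $w$
is the iterate, and its gap is $\Remp(w)$.} Indeed, the coefficients sum to
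$\ip{\nabla\Omega(w)}w\le2\le C|S|/n$, so $0\in\partial J_s(w)$. The minimizer is
unique because $\Omega$ is strictly convex.

\subsection{Coordinates}

Put $H=6d^3$, $n=2(H+1+d^2)+1\le3H$ and
\[
\lambda=\frac{2^{-d}}{48H^2},\qquad
\kappa=\frac1{200d^5}\Big(\frac\lambda{7d^3}\Big)^{1/(p-1)}.
\]
Let $c_0=2^{d+2}H\lambda$ and $c_j=2^j\lambda$ for $1\le j\le d$. Their sum $c$ is
at most $1/(6H)$.

The two templates are $z\in\mathbb R$ and $u\in\mathbb R^{d+1}$. Take an orthogonal
basis $b_0,\ldots,b_d$ of $\mathbb R^{d+1}$ with $\|b_0\|=1/(2d)$ and $\|b_j\|=1$ for
$j\ge1$. For $1\le j\le d$ and $0\le k\le d$ define
\[
a_0=b_0,\qquad a_j=b_0+\tfrac23(b_j-b_{j-1}),\qquad
\nu_k=4d^2b_0+b_1+\cdots+b_k .
\]
Then $\ip{a_j}{\nu_k}$ equals $\frac13$ if $j=k+1$, and $1$ for every other $j\ge0$.
Telescoping gives
\begin{equation}\label{eq:nu}
\begin{gathered}
\nu_k=\sum_{j=0}^k\pi_{kj}a_j,\qquad \pi_{k0}=4d^2+k-\tfrac34k(k+1),\\
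\pi_{kj}=\tfrac32(k-j+1)\quad(1\le j\le k).
\end{gathered}
\end{equation}
These coefficients are positive and sum to $\|\nu_k\|^2=4d^2+k$.

Introduce the linear functions
\[
\chi=\frac1{1-c}\sum_{j=0}^dc_j\ip{a_j}u,\qquad\hat z=z-\chi,\qquad
x_j=\ip{a_j}u+\chi .
\]
Then $\chi=\sum_jc_jx_j$, so $(\hat z,x_0,\ldots,x_d)$ are coordinates for $w$. We
have $|\ip{a_j}u|\le2\|x\|_\infty$. Since $b_j-b_{j-1}=\frac32(a_j-a_0)$, each
coordinate of $u$ in the normalized basis is at most $7d\|x\|_\infty$ in absolute
value. Thus
\begin{equation}\label{eq:u}
\|u\|\le7d^2\|x\|_\infty .
\end{equation}

\subsection{The Training Set}

A \emph{pair with slope} $\psi$ consists of two examples with margins
$(1\pm\kappa)\hat z+\psi$. We take
\begin{itemize}
\item one pair with slope $0$, the \emph{base pair};
\item $H$ pairs with slope $(1+1/H)x_0$, the \emph{heavy pairs};
\item one pair with slope $x_i+x_j$ for each $(i,j)\in\{1,\ldots,d\}^2$.
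\end{itemize}
The last example is chosen so that the mean of all $n$ margins is
\[
F_{all}=(1+\kappa/n)z+\tfrac43\ip{\nu_d}u/\|\nu_d\|^2 .
\]
Put $Q=4n/(3\|\nu_d\|^2)$. By \eqref{eq:nu}, the margin of the last example is
\[
(1+\kappa)\hat z+Q\sum_{j=0}^d\pi_{dj}x_j-(n/3-\kappa)\chi
-2(H+1)x_0-4d\sum_{j=1}^dx_j .
\]
We have $Q\pi_{d0}\ge n$, $Q\pi_{dj}\ge5d$ for $j\ge1$, and $nc\le1$. So the
coefficient of $x_0$ in this margin is at least $2$, and those of $x_1,\ldots,x_d$ are
nonnegative. The last example has norm $O(n)$, and the others have norm $O(1)$.
Hence $R^2C=O(d^9)$.

\subsection{The First $d+2$ Iterates}

By \eqref{eq:grad}, the minimizer of $\Omega$ on a half-space
$\zeta z+\ip\nu u/\|\nu\|^2\ge1$ with $\zeta>0$ is
\begin{equation}\label{eq:half}
z=(1-\phi)/\zeta,\qquad u=\phi\nu,\qquad\phi=\frac1{1+(\zeta\|\nu\|)^q}.
\end{equation}
Let $W_*$ be this point for $(\zeta,\nu)=(1+\kappa/n,\frac34\nu_d)$, and let $W_k$ be
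this point for $(\zeta,\nu)=(1,\nu_k)$. At each of these points,
\[
\tfrac1{5d^2}\le\phi\le\tfrac12,\quad 0\le1-z-\phi\le\kappa,\quad
0\le\chi\le\tfrac\phi{3H},\quad 0\le\hat z\le1,\quad x\ge0 .
\]
Also $\|w\|_{2,p}\le1$, because the half-space contains $(1,0)$.

The last example has margin at least $z+2\ip{a_0}u\ge1-\kappa+\phi/2>1$ at these
points. Both residuals of a pair with slope $\sum_j\omega_jx_j$ differ from
$\phi\,(1-\sum_j\omega_j\ip{a_j}\nu)$ by at most $\chi+2\kappa<\phi/H$, since
$0\le\sum_j\omega_j\le2$. The factor in parentheses takes the following values.
\[
\begin{array}{c|ccl}
 & \text{base} & \text{heavy} & \text{pair }(i,j)\\\hline
W_* & 1 & \frac14-\frac3{4H} & -\frac12\\[2pt]
W_k & 1 & -\frac1H & \frac13\text{ if }i=j=k+1,\text{ otherwise at most }-\frac13
\end{array}
\]
Each entry has absolute value at least $1/H$, so it determines the signs of the two
residuals. Therefore the oracle returns $\hat z+x_0\ge1$ at $W_*$, it returns
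$\hat z+x_{k+1}\ge1$ at $W_k$ for $k<d$, and it returns $\hat z\ge1$ at $W_d$.

At $w^0=0$ the oracle returns $F_{all}\ge1$, so $w^1=W_*$. Now suppose that the working
constraints are $F_{all}\ge1$ and $\hat z+x_j=z+\ip{a_j}u\ge1$ for $0\le j\le k$. At
$W_k$ the latter are tight, and the former holds because
$\ip{\nu_d}{\nu_k}\ge\frac34\|\nu_d\|^2$. By \eqref{eq:nu}, the half-space defining
$W_k$ is a convex combination of the tight constraints. So the criterion applies, and
$w^{k+2}=W_k$ for $0\le k\le d$.

At these $d+2$ iterates, the base pair alone gives $g_s\ge2\phi/n\ge\kappa/3$.

\subsection{The Counter}

Order the sets $A\subseteq\{1,\ldots,d\}$ by the value $\sum_{j\in A}2^j$, and write
$\bar A$ for the complement. For $j\in A$ and $1\le k\le d$ let
\[
Z_j=\{j\}\cup\{i\in\bar A:i>j\},\qquad\beta(k)=\kappa\,\frac{H+1+k^2}{2k}.
\]
The function $\beta$ is decreasing on this range, and $\kappa<\beta(k)\le H\kappa$.
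Define the point $w_A$ by $\hat z=1$, $x_j=\beta(|Z_j|)$ for $j\in A$, and $x_j=0$
for all other $j\ge0$.

No residual vanishes at $w_A$. The positive residuals all equal $\kappa$. They belong
to the examples with coefficient $1-\kappa$ in the base pair, the heavy pairs and the
pairs $(i,j)\in\bar A^2$. So the oracle returns $F_{\bar A}\ge1$, where
\[
F_Z=(1-\kappa)\hat z+\frac{(H+1)x_0+2|Z|\sum_{j\in Z}x_j}{H+1+|Z|^2}.
\]
Moreover $\Remp(w_A)\ge\kappa(H+1)/n\ge\kappa/3$. When $\hat z=1$, $x_0=0$ and
$Z\ne\emptyset$, the constraint $F_Z\ge1$ says that $\sum_{j\in Z}x_j\ge\beta(|Z|)$.

We show by induction that the next $2^d$ iterates are the points $w_A$ in order.
Suppose that the working set consists of the first $d+3$ constraints and
$F_{\bar B}\ge1$ for all $B<A$.

\emph{Feasibility.} The first $d+3$ constraints hold at $w_A$, since $\hat z=1$,
$x\ge0$, and all margins have nonnegative coefficients in $x$. For $B<A$, let $j$ be
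the largest element of the symmetric difference. Then $j\in A$ and
$Z_j\subseteq\bar B$, so
$\sum_{i\in\bar B}x_i\ge\beta(|Z_j|)\ge\beta(|\bar B|)$.

\emph{Optimality.} The complement of each $Z_j$ precedes $A$. So the following
are mean margins of tight working constraints:
\begin{equation}\label{eq:tight}
F_{Z_j}\ \ (j\in A),\qquad\hat z+x_i\ \ (i\in\bar A\cup\{0\}),\qquad\hat z .
\end{equation}
At $w_A$ we have $1\le z\le1+\kappa$, and $\|u\|\le42d^5\kappa$ by \eqref{eq:u}. In
particular $\|w_A\|_{2,p}^2\le2$. The gradient $\nabla\Omega(w_A)$ is a positive
multiple of a vector $(1,\xi)$ with
\[
\|\xi\|=(\|u\|/z)^{p-1}\le\lambda/(7d^3).
\]
As a linear function, this vector is $\hat z+\sum_jc'_jx_j$, where
$|c'_j-c_j|\le\lambda/d$ by \eqref{eq:u}.

For $j\in A$, scale $F_{Z_j}$ so that its coefficients on $Z_j$ equal $1$. Its
coefficients of $x_0$ and $\hat z$ are then at most $H$. Subtract $c'_j$ times this
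function for every $j\in A$. Since $Z_j\cap A=\{j\}$, this cancels all $x_j$ with
$j\in A$. For $i\in\bar A$, the remaining coefficient of $x_i$ is at least
$c'_i-\sum_{1\le j<i}c'_j\ge\lambda$. That of $x_0$ is at least
$c'_0-2^{d+1}H\lambda>0$. Cancel these with the functions $\hat z+x_i$. What is left
is a multiple of $\hat z$ with coefficient at least
$1-2^{d+1}H\lambda-\sum_jc'_j\ge1-3c>0$.

Thus $\nabla\Omega(w_A)$ is a nonnegative combination of \eqref{eq:tight}. By the
criterion, $w_A$ is the iterate and its gap is at least $\kappa/3$. This completes the
induction.

\subsection{The Bounds}

We have shown that $g_s\ge\kappa/3$ for $s\le2^d+d+2$. The number $\kappa$ is at least
an absolute constant times $d^{-14}2^{-d/(p-1)}$, and $R^2C=O(d^9)$. This gives the
bound on $g_s$.

The point $(1/(1-\kappa),0)$ has zero risk, so $J^*\le\frac12+2\kappa$. At the counter
points, $\Omega\ge\frac12$ and $Cg_s\ge4\kappa$. At the first $d+2$ iterates,
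$\Omega\ge\frac12-\phi-\kappa$ and $Cg_s\ge4\phi\ge2\phi+6\kappa$. In both cases
$J(w^s)-J^*=\Omega(w^s)+Cg_s-J^*\ge Cg_s/2$. \qed

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

\emph{Part (a).} Rescale so that $C=R=1$, and give the unused multiplier mass to the
zero cut. Then $\alpha$ ranges over a simplex, $\|v\|\le1$ and $\sum_jx_j\le2$. So
$\sum_jx_j^{q/2}\le m^{1-q/2}2^{q/2}$. Together with $x_j\ge1/(mN)$, this gives
\[
\mu_j\le U:=M(2N)^{1-q/2}.
\]
The function $(\sum_jx_j^{q/2})^{2/q}$ is concave in $x$, with partial derivatives
$\mu_j$. Hence $w^s=\nabla\Psi(v)$, and for all $v'$,
\[
\Psi(v')-\Psi(v)\le\tfrac12\sum_j\mu_j(\|v'_j\|^2-\|v_j\|^2)
\le\ip{w^s}{v'-v}+\tfrac U2\|v'-v\|^2 .
\]

Let $D_s$ be the optimal value of the smoothed subproblem, and let $D^*$ be its value
with all cuts present. The partial derivative of its objective in $\alpha_\ell$ is
$\ell(w^s)$. So optimality gives $\sum_\ell\alpha_\ell\ell(w^s)=R_s(w^s)$, and
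concavity gives $D^*-D_s\le g_s$. The first cut is exact at $0$, so
$g_s\le2\|w^s\|\le2U$.

Moving a fraction $t=g_s/(4U)$ of the mass to the new cut gives
$D_{s+1}-D_s\ge tg_s-2Ut^2=g_s^2/(8U)$. By Lemma~\ref{lem:rec} with $P=2$, the smallest
of the first $N$ gaps is at most $147U/N$.

It remains to return to the original objective. Weak duality gives
$J^*\ge\sum_\ell\alpha_\ell\Delta_\ell-\Omega^*(v)$, so
\[
J(w^s)-J^*\le g_s+\Omega(w^s)+\Omega^*(v)-\ip v{w^s}.
\]
Append the coordinate $(mN)^{-1/2}$ to each $v_j$ to obtain $\tilde v_j$, and put
$\tilde w_j=\mu_j\tilde v_j$. By \eqref{eq:grad}, $\tilde w=\nabla\Omega^*(\tilde v)$.
Therefore
\[
\Omega(w^s)+\Omega^*(v)\le\Omega(\tilde w)+\Omega^*(\tilde v)
=\ip{\tilde v}{\tilde w}\le\ip v{w^s}+U/N .
\]
The output has error at most $148U/N\le210MN^{-q/2}$.

\emph{Part (b).} We use the resisting oracle of \cite{NY}. Let $C=1$, $k=N+1$ and
$w=(z,u)\in\mathbb R\times\mathbb R^k$. The nonzero cuts are $4-z-\sigma_iu_i$ for
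$i\le k$, with signs $\sigma_i$ still to be fixed. Thus $R^2=2$.

At each query, choose an unfixed index with the largest $|u_i|$, and fix $\sigma_i$ so
that $\sigma_iu_i=-|u_i|$. Return the largest among the zero cut and the fixed cuts.
This answer is valid however the remaining signs are chosen. Treat the output as query
number $k$. Then its objective value is at least $z^2/2+4-z\ge7/2$.

Now let $v=(1,\sigma/k)$, so that $\|v\|_{2,q}^2=(1+k^{-q/2})^{2/q}\le4$. At
$\nabla\Omega^*(v)$, all $k$ cuts have the value $4-\|v\|_{2,q}^2\ge0$. Hence
\[
J^*\le4-\tfrac12\|v\|_{2,q}^2\le\tfrac72-\tfrac12k^{-q/2},
\]
and the error is at least $\frac14C^2R^2k^{-q/2}$. For $m$ templates, copy the instance
as in Appendix~\ref{app:copy}, and apply the same rule to the image $w$ of each query
$\tilde w$. This gains a factor of at least $M/3$. \qed

\end{document}
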